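\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}

\title{Superlinear Computation Tree Lower Bounds\\ for Mean Payoff Games and Linear Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that deciding the winner of a mean payoff game with $m$ edges takes at least $m^{4/3-o(1)}$ arithmetic operations in the worst case. The bound holds for randomized algebraic computation trees that are correct for integer weights of any size. Hence no strongly polynomial algorithm based on addition, subtraction, multiplication, division and comparison runs in almost linear time. The same bound holds, in the same model, for the feasibility of linear programs with $m$ nonzero coefficients.

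For linear decision trees and games with $b$-bit weights, where $\log^3 m\le b\le m^{1/3}$, we show that the worst-case depth is $m^{1-o(1)}b$. In this range, reading every bit of every weight is optimal up to a factor $m^{o(1)}$. The proofs rest on a construction in which many inputs share one subgame, and the strategies of the players decide which input it examines.
\end{abstract}

\section{Introduction}

The winner of a mean payoff game depends only on the signs of the cycle weights. Loho, Maat and Skomra~\cite{LMS} call this information the \emph{cycle pattern}, and they propose to study algorithms through the linear tests they apply to the weights. They show that strategy improvement, value iteration and the GKK algorithm can be written as linear decision trees. They also show that the hyperplanes of any such tree cut out, on suitable arenas, cells whose integer points are all exponentially large. As they point out, this does not bound the running time. They leave open how the size of the weights is related to the complexity of these algorithms.

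Strongly polynomial algorithms for mean payoff games have since been announced, with large exponents; see~\cite{Comin}. For shortest paths with real weights of both signs, which underlie the one-player case, there is now an almost linear algorithm~\cite{HLLZ}. It is natural to ask whether two-player games can be solved equally fast.

We show that in the arithmetic model they cannot. There are arenas with $m$ edges on which every algebraic computation tree that finds the winner for all integer weights has depth at least $m^{4/3-o(1)}$ (Theorem~\ref{thm:mpg}). The tree may be randomized, may use real constants, and may depend on the arena in any way. It may not round numbers. The result needs no complexity assumption.

For linear decision trees we obtain a nearly tight relation between depth and the size of the weights. A tree can read all weights of absolute value at most $2^b$ with $O(mb)$ tests. We prove that $m^{1-o(1)}b$ tests are necessary whenever $\log^3 m\le b\le m^{1/3}$ (Theorem~\ref{thm:ldt}). By contrast, for the weights $(-|V|)^{p}$ that encode the priorities $p$ of a parity game, sorting determines the winner with $O(m\log m)$ tests.

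The method also applies to linear programming in the real number model of Smale's ninth problem~\cite{Smale}. Deciding feasibility for a system with $m$ nonzero coefficients needs algebraic computation trees of depth at least $m^{4/3-o(1)}$ (Theorem~\ref{thm:lp}). For neither problem do we know an earlier lower bound of the form $m^{1+c}$, with $c>0$, in this model.

\subsection{Sharing in games on graphs}

Counting connected components, the classical approach to such bounds, cannot succeed here. The weights for which a given player wins form a union of at most $2^m$ convex cones, one for each positional strategy. So the count yields at most a linear bound. We have to show that finding a certificate is harder than checking one.

A game with $O(L)$ edges can test a property of a real number that alternates $2^L$ times along the line. An algorithm needs $\Omega(L)$ operations for this test. Suppose that the winner is a Boolean function of the outcomes of $D$ such tests, and that this function needs almost $D$ queries. Then an algorithm needs almost $DL$ operations. If each test has its own subgame, the arena has $DL$ edges, and we have gained nothing.

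We let the $D$ inputs share only $k$ subgames. Whenever a subgame needs its input, Max names one, and Min may challenge her choice. For Boolean functions with what we call a \emph{sharing scheme}, the payments for challenges can be set so that the correct player wins. We construct such functions with $k\approx D^{2/3}$. The arena then has about $D+kL$ edges, and $L\approx D^{1/3}$ gives the exponent $4/3$.

\subsection{Related work}

The closest work is~\cite{LMS}. Other lower bounds for mean payoff games concern particular families of algorithms, such as value iteration over universal graphs~\cite{FGO}. On the side of upper bounds, Comin~\cite{Comin}, building on work of OpenAI and of Hajiaghayi and Mittal, obtains $O(m+|V|^{58.7})$ arithmetic operations. The point location theorem of Kane, Lovett and Moran~\cite{KLM} gives linear decision trees of depth $O(m^2\log m)$ that determine the entire cycle pattern.

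Component counting for computation trees is due to Ben-Or~\cite{BenOr}. We use instead the leading terms of the tested polynomials at infinitesimal perturbations of a point. This technique comes from Grigoriev, Karpinski, Meyer auf der Heide and Smolensky~\cite{GKMS}. Grigoriev~\cite{Grigoriev} combined it with the Baur--Strassen theorem~\cite{BS}, and Lemma~\ref{lem:count} is a version of his argument. We apply it to simulate a computation tree by a query algorithm. For weights of bounded size we use the lifting theorem of~\cite{CFKMP}.

Our Boolean function is assembled from the pointer functions of G\"o\"os, Pitassi and Watson~\cite{GPW}, in the tree form of Ambainis et al.~\cite{ABBLSS}. Lemmas~\ref{lem:conflict} and~\ref{lem:root} adapt their arguments. Our hardness measure is a variant of the sabotage complexity of Ben-David and Kothari~\cite{BK}. A related saving of queries occurs in computation with indefinite causal order~\cite{AMP}. The small description of a polygon in Section~\ref{sec:lp} uses the reflection technique of Ben-Tal and Nemirovski~\cite{BN}. The main new ingredients are sharing schemes, the hard function of small width, and their realization by games and linear programs.

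\subsection{Outline of the paper}

Section~\ref{sec:models} fixes the games and the models of computation. Section~\ref{sec:schemes} is purely combinatorial and constructs the Boolean function. Section~\ref{sec:games} turns it into an arena. Section~\ref{sec:bounds} proves the three lower bounds, and Section~\ref{sec:discussion} discusses their limits.

\section{Games and computation trees}\label{sec:models}

\subsection{Basics}

An \emph{arena} is a finite digraph $(V,E)$ in which each vertex has an outgoing edge and belongs to Max or to Min. Our arenas have a distinguished starting vertex, the \emph{root}. A \emph{strategy} of a player keeps one outgoing edge at each of that player's vertices and deletes the others.

Let $w\in\RR^E$. We say that \emph{Max wins} if she has a strategy under which every cycle reachable from the root has nonnegative weight. We say that \emph{Min wins} if he has a strategy under which every such cycle has negative weight. Exactly one of these holds, and the first holds exactly when the mean payoff value of the root is nonnegative~\cite{EM}. The same condition decides the energy game on the arena~\cite{LMS}, so our bounds apply to energy games as well.

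\begin{definition}[Winner problem]
An arena is fixed. Given $w\in\ZZ^E$, decide whether Max wins.
\end{definition}

Suppose all weights have absolute value at most $W$. A walk decomposes into cycles and one simple path. Hence a walk from the root has weight at least $-|V|W$ if it follows a winning strategy of Max, and at most $|V|W$ if it follows a winning strategy of Min.

\subsection{Models of computation}

An \emph{algebraic computation tree} has three kinds of nodes. An arithmetic node applies one of $+,-,\times,/$ to inputs, real constants or earlier results. A test node branches three ways on the sign of such a value. A leaf gives the output. The tree must not divide by zero on a valid input. In a \emph{linear decision tree}, each inner node branches on the sign of an arbitrary affine function of the input. The \emph{depth} is the length of a longest path.

A \emph{randomized} tree of depth $T$ is a Borel probability distribution over trees of depth at most $T$. It solves a problem if it is correct with probability at least $2/3$ on every valid input. Any algorithm that accesses the weights through at most $T$ arithmetic operations and comparisons gives, on each fixed arena, an algebraic computation tree of depth $O(T)$. Logarithms are to base $2$.

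\section{Sharing schemes}\label{sec:schemes}

We introduce the combinatorial structure that allows inputs to share a subgame. We then construct a function that has this structure and is hard to evaluate.

\subsection{Basics}

A \emph{partial function} on a finite set $X$ of variables is a map from a subset of $\{0,1\}^X$ to $\{0,1\}$.

\begin{definition}[Sharing scheme]\label{def:scheme}
A \emph{sharing scheme of width $k$} for a partial function $f$ consists of a partition of $X$ into \emph{groups} $X_1,\dots,X_k$, a \emph{height} function $\eta\colon X\to\ZZ_{\ge0}$, and two families $\cA,\cB$ of subsets of $X$. Each of these subsets has at most one variable in each group. A \emph{collision} of $\alpha\in\cA$ and $\beta\in\cB$ is a pair $(c,c')\in\alpha\times\beta$ whose members lie in the same group. Its \emph{score} is $\eta(c)+\eta(c')$. We require the following.
\begin{enumerate}[label=(\roman*)]
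\item If $f(z)=1$, then $z$ is identically $1$ on some $\alpha\in\cA$. If $f(z)=0$, then $z$ is identically $0$ on some $\beta\in\cB$.
\item Any $\alpha\in\cA$ and $\beta\in\cB$ have a collision, and each of their collisions $(c,c')$ of maximum score satisfies $c=c'$.
\end{enumerate}
\end{definition}

\begin{example}
Let $f(p_0,p_1,y_0,y_1)=y_i$ whenever $p_i=1$ and $p_{1-i}=0$. Take the groups $\{p_0\}$, $\{p_1\}$ and $\{y_0,y_1\}$. Give $p_0,p_1$ height $1$ and $y_0,y_1$ height $0$. Then $\cA=\{\{p_0,y_0\},\{p_1,y_1\}\}$ and $\cB=\{\{p_1,y_0\},\{p_0,y_1\}\}$ form a sharing scheme. Two sets that use the last group differently always have a common variable of greater height.
\end{example}

\subsection{Hardness and composition}

Consider a random pair $(z^1,z^0)$ with $f(z^1)=1$ and $f(z^0)=0$. A \emph{probing procedure} chooses variables adaptively and may stop at any time. If the two strings agree on the chosen variable, the procedure learns their common value. Otherwise it has a \emph{hit} and stops.

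\begin{definition}
A partial function is \emph{$q$-hard} if there is a distribution on such pairs under which every probing procedure satisfies
\[
\EE[\text{number of probes}]\ \ge\ q\cdot\Pr[\text{hit}].
\]
\end{definition}

Both sides are linear, so it makes no difference whether the procedures are deterministic or randomized. The composition $f\circ g$ applies $g$ to disjoint blocks of variables, one for each variable of $f$, and then applies $f$. It is defined when all these values are defined.

\begin{lemma}\label{lem:hard}
Let $f$ be $q$-hard.
\begin{enumerate}[label=(\alph*)]
\item A randomized query algorithm for $f$ with error at most $\gamma$ makes at least $(1-2\gamma)q$ queries in the worst case.
\item If $g$ is $q'$-hard, then $f\circ g$ is $qq'$-hard.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Run the algorithm as a probing procedure. Without a hit, it gives the same answer on $z^1$ and $z^0$. Hence $\Pr[\text{hit}]\ge1-2\gamma$.

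(b) Draw $(z^1,z^0)$ for $f$. For each variable $c$ of $f$, independently draw a pair $(y_c^1,y_c^0)$ for $g$. For $i\in\{0,1\}$, the $i$-input of $f\circ g$ has in block $c$ the string $y_c^j$ with $j=z^i_c$.

Fix a procedure for $f\circ g$. It \emph{opens} block $c$ when it first probes a variable on which $y_c^1$ and $y_c^0$ differ. Until then, all answers in this block are common values of $y_c^1$ and $y_c^0$. If we fix everything except this pair, we get a probing procedure for $g$. So the expected number of probes in block $c$ is at least $q'\Pr[c\text{ is opened}]$.

If instead we fix all pairs for $g$, we get a probing procedure for $f$ that probes $c$ when block $c$ is opened. It has a hit exactly when the original procedure does. So the expected number of opened blocks is at least $q\Pr[\text{hit}]$. Summing the first inequality over $c$ proves the claim.
\end{proof}

\subsection{A hard function of small width}

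\begin{theorem}\label{thm:scheme}
For every sufficiently large $s$ of the form $2^r-1$, there is a $q$-hard partial function on $D$ variables with a sharing scheme of width $k$, where
\[
D=s^{3+o(1)},\qquad q=s^{3-o(1)},\qquad k=s^{2+o(1)}.
\]
\end{theorem}

The input will encode a sequence of boards. A \emph{board} is an $s\times s$ array built as follows. Assign the $s$ nodes of the complete binary tree with $r$ levels bijectively to the columns, and place each node in one cell of its column. This cell stores the name of the node and the positions of its children, if it has any. The cell of the root also stores an element of $\ZZ/s^3\ZZ$, the \emph{secret}. All other cells are blank. The \emph{core} of a board consists of the cells of all nodes and the entire column of the root. It has $2s-1$ cells.

\begin{lemma}\label{lem:conflict}
Two distinct boards differ at a cell that lies in both cores.
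\end{lemma}
\begin{proof}
Suppose the roots lie in different columns. The second board has a node other than its root in the root column of the first. That cell lies in both cores, and on the first board it is blank or holds the root.

Now suppose the roots lie in the same column and the boards agree on the intersection of their cores. Then the root cells have the same position and content. Following the pointers, the same holds for every node. So the boards are equal.
\end{proof}

\begin{lemma}\label{lem:root}
Choose a board with a given secret uniformly at random. If an adaptive procedure reads $Q$ cells, then it reads the cell of the root with probability at most $16r\,\EE[Q]/s^2$.
\end{lemma}
\begin{proof}
We reveal additional information during the run. An unexposed column is \emph{discovered} when the cell of its node is read, or when $\lceil s/2\rceil$ of its cells have been read. We then \emph{expose} its node and all descendants of that node, together with their columns and cells. We stop once more than $s/2$ nodes are exposed. Reading the root exposes every node, so it suffices to bound the probability of stopping.

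Given the history, the unexposed nodes are assigned uniformly to the unexposed columns. Independently of this assignment, the node of each such column is uniformly placed among its unread cells, of which there are at least $s/2$. Thus a read causes a discovery of the first kind with probability at most $2/s$. There are at most $2Q/s$ discoveries of the second kind. The expected number of discoveries is therefore at most $4\EE[Q]/s$.

A discovered node is uniform among at least $s/2$ unexposed nodes. The sizes of all subtrees sum to at most $rs$, so a discovery exposes at most $2r$ nodes in expectation. In total we expose at most $8r\,\EE[Q]/s$ nodes in expectation. Markov's inequality completes the proof.
\end{proof}

A core occupies only a fraction $O(1/s)$ of its board. This leaves room for $\Omega(s)$ boards to use the same groups.

\begin{proof}[Proof of Theorem~\ref{thm:scheme}]
Put $R=\lfloor s/4\rfloor$ and $d=6r$, and identify the cells with $\ZZ/s^2\ZZ$. We consider sequences $\Gamma=(\Gamma_1,\dots,\Gamma_R)$ of boards. Their cores have at most $s^2/2$ cells in total.

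\emph{Slots.} A \emph{slot} is an element of $\{1,\dots,d\}\times\ZZ/s^2\ZZ$. Each cell has $d$ copies. Given shifts $\sigma_{t,i}\in\ZZ/s^2\ZZ$, copy $i$ of cell $e$ of board $t$ lies in the slot $(i,e+\sigma_{t,i})$. For each $t$, this is a bijection between copies and slots.

In rounds $t=1,\dots,R$, every core cell of $\Gamma_t$ \emph{claims} its first copy whose slot was not claimed in an earlier round, along with that slot. Call $\Gamma$ \emph{good} if such a copy always exists. For fixed $\Gamma$ and independent uniform shifts, each copy is blocked with probability at most $1/2$ given the earlier rounds, independently over $i$. So $\Gamma$ is bad with probability at most $s^22^{-d}\le s^{-4}$. By averaging, we can fix the shifts so that a uniformly random sequence is bad with probability at most $s^{-4}$.

\emph{The function.} A cell has $s^{O(1)}$ possible contents. Encode each by a binary string followed by its complement, with total length $\ell=O(r)$. For any ordered pair of distinct contents, there is a position where the first has a $1$ and the second a $0$.

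For each round $t$, slot $e$ and position $p\le\ell$, take a variable $(t,e,p)$ of height $R+1-t$. The variables with the same $e$ and $p$ form a group. One further group consists of $s^3$ \emph{address variables} of height $0$, indexed by $\ZZ/s^3\ZZ$. Thus $D=Rds^2\ell+s^3$ and $k=ds^2\ell+1$, as required.

The \emph{address} of $\Gamma$ is the address variable indexed by the sum of its secrets. Let $z^0(\Gamma)$ contain the code of each cell in all its copies, with all address variables equal to $0$. Obtain $z^1(\Gamma)$ by changing the address of $\Gamma$ to $1$. For good $\Gamma$, put $f(z^i(\Gamma))=i$.

\emph{The scheme.} For good $\Gamma$, let $\alpha(\Gamma)$ consist of the address and all variables of value $1$ in claimed copies. Let $\beta(\Gamma)$ consist of the address and all variables of value $0$ in claimed copies. These sets form $\cA$ and $\cB$. Each slot is claimed at most once, so each set has at most one variable per group. Condition~(i) is immediate.

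For~(ii), consider $\alpha(\Gamma)$ and $\beta(\Gamma')$. If $\Gamma=\Gamma'$, the only collision pairs the address with itself. Otherwise let $t$ be the first round with $\Gamma_t\ne\Gamma'_t$. The earlier rounds claim the same slots with the same contents, and these slots give no collision. Hence every collision has score at most $2(R+1-t)$. Equality means that both variables come from round $t$. They then coincide, because they lie in the same group.

It remains to see that this score is attained. By Lemma~\ref{lem:conflict}, the boards $\Gamma_t$ and $\Gamma'_t$ differ at a common core cell. This cell claims the same copy in both sequences, since the earlier claims agree. Some variable of this copy is $1$ for $\Gamma$ and $0$ for $\Gamma'$, and so lies in $\alpha(\Gamma)\cap\beta(\Gamma')$.

\emph{Hardness.} Fix a deterministic probing procedure. We may assume that it makes at least one probe and never repeats one, so its number $Q$ of probes satisfies $1\le Q\le D$. First run it on $(z^1(\Gamma),z^0(\Gamma))$ for a uniformly random $\Gamma$, good or bad. A hit is a probe of the address.

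Let $\mathcal E$ be the event that the procedure probes some copy of the root cell of every board. Let $Q_t$ count its probes in board $t$. Fix the other boards and the secret of $\Gamma_t$, apply Lemma~\ref{lem:root}, and average. This gives $\Pr[\mathcal E]\le16r\,\EE[Q_t]/s^2$. Summing over $t$ yields
\[
\Pr[\mathcal E]\le\frac{16r\,\EE[Q]}{Rs^2}.
\]
Now condition on everything except the secrets. While some root cell is unprobed, the address is uniform among the unprobed address variables. In this situation, each of the first $s^3/2$ probes is a hit with probability at most $2/s^3$. Also $\Pr[Q>s^3/2]\le2\EE[Q]/s^3$. So a hit without $\mathcal E$ has probability at most $4\EE[Q]/s^3$. Altogether, $\Pr[\text{hit}]=O(r/s^3)\,\EE[Q]$.

Finally, condition on $\Gamma$ being good. The probability of a hit at most doubles. For large $s$,
\[
\EE[Q]\le\EE[Q\mid\text{good}]+s^{-4}D\le2\,\EE[Q\mid\text{good}].
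\]
Hence $f$ is $q$-hard with $q=\Omega(s^3/r)$.
\end{proof}

From now on, $f$ is the function of Theorem~\ref{thm:scheme} for a large fixed $s$, so that $k<D$. Implied constants may depend on $s$. Let $f_0$ be the identity on one bit and let $f_h=f\circ f_{h-1}$. The variables of $f_h$ are the words in $X^h$, and $f_h$ is $q^h$-hard by Lemma~\ref{lem:hard}.

\section{Games from sharing schemes}\label{sec:games}

Fix an integer $L\ge1$. A \emph{parametrized arena} $H$ has real parameters $x=(x_y)_{y\in Y}$, each of absolute value at most $2^{L+1}$. Every edge either has a fixed integer weight, or is \emph{special} and has weight $x_y$ or $-x_y$ for some $y$. We write $H(x)$ for the resulting game.

\subsection{Folding the real line}

Let $S_0=\{0\}$ and $S_i=\pm(2^i+S_{i-1})$. For $i\ge1$, the set $S_i$ consists of the $2^i$ integers that are congruent to $2$ modulo $4$ and have absolute value below $2^{i+1}$. Its positive half is $2^i+S_{i-1}$. Put $\Theta=S_L+1$.

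\begin{lemma}\label{lem:fold}
There is an arena with one parameter $x$ and $4L+4$ edges, two of them special, in which Max wins if and only if $\dist(x,S_L)\ge1$. In particular, for $x=\theta+\xi$ with $\theta\in\Theta$ and $|\xi|<1$, she wins if and only if $\xi\ge0$.
\end{lemma}
\begin{proof}
Take Max vertices $v_0^+,\dots,v_{L+1}^+$ and Min vertices $v_1^-,\dots,v_{L+1}^-$, with root $v_0^+$. For $i\le L$, each vertex of index $i$ has an edge to both vertices of index $i+1$. These edges have weight $-2^i$ when they leave $v_i^+$, and $2^i$ when they leave $v_i^-$. Special edges of weights $x$ and $-x$ lead to the root from $v_{L+1}^+$ and $v_{L+1}^-$, respectively.

Define
\begin{equation}\label{eq:fold}
u_{L+1}=x,\qquad u_i=|u_{i+1}|-2^i\quad(0\le i\le L).
\end{equation}
Consider the finite game that ends after the first special edge and pays the total weight. By backward induction, its value is $u_i$ at $v_i^+$ and $-u_i$ at $v_i^-$. Every cycle passes through the root, so Max wins exactly when $u_0\ge0$.

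By symmetry, $\dist(u_{i+1},S_i)=\dist(u_i,S_{i-1})$ for $1\le i\le L$. Hence $u_0=|u_1|-1=\dist(x,S_L)-1$.
\end{proof}

\subsection{Sharing a subgame}

Let $H$ be a parametrized arena whose weights are bounded in absolute value by the integer $W$. Put $U=|V(H)|W$ and $M=2U+1$. We use the sharing scheme of $f$ to build an arena $H'$. It has one parameter vector $x_c=(x_{c,y})_{y\in Y}$ for each $c\in X$.

Call a variable \emph{used} if it lies in some member of $\cA$. Take one copy $H^j$ of $H$ for each group $X_j$ that has a used variable. Add a Min vertex $[\alpha]$ for each $\alpha\in\cA$, a Max vertex $[c]$ for each used $c$, and a new root that belongs to Max.
\begin{itemize}
\item The new root has an edge of weight $0$ to every $[\alpha]$.
\item For $c\in\alpha\cap X_j$, an edge of weight $-M\eta(c)$ leads from $[\alpha]$ to the root of $H^j$. An edge of weight $M\eta(c)$ leads from $[c]$ to $[\alpha]$.
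\item Each special edge $e=(v,v')$ of $H^j$, of weight $\pm x_y$, is replaced as follows. An edge of weight $0$ leads from $v$ to a new Max vertex. For each used $c\in X_j$, this vertex has an edge of weight $0$ to a new Min vertex $[c,e]$. There Min can \emph{accept}, moving to $v'$ along a special edge of weight $\pm x_{c,y}$ with the same sign as before. Or he can \emph{challenge}, moving to $[c]$ along an edge of weight $U$.
\end{itemize}

\begin{lemma}\label{lem:share}
If Max wins $H(x_c)$ for all $c$ in some $\alpha\in\cA$, then she wins $H'(x)$. If Min wins $H(x_c)$ for all $c$ in some $\beta\in\cB$, then he wins $H'(x)$.
\end{lemma}
\begin{proof}
A copy is entered only at its root and is left only by a challenge. So a cycle without a challenge lies in one copy. A cycle with a challenge splits into \emph{excursions}. Each excursion leads from some $[\alpha]$ through one copy and one vertex $[c]$ to some $[\alpha']$.

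For the first claim, Max moves to $[\alpha]$ from the root and from every $[c]$ with $c\in\alpha$. In the copy $H^j$ with $\alpha\cap X_j=\{c\}$, she always selects $c$ and follows her winning strategy for $H(x_c)$. Walks from the root of this copy then correspond to walks of $H(x_c)$ that follow this strategy. Hence reachable cycles inside a copy have nonnegative weight. Every reachable excursion has weight at least
\[
-M\eta(c)-U+U+M\eta(c)=0.
\]

For the second claim, let $\phi(\alpha)$ be the maximum score of a collision of $\alpha$ and $\beta$. By condition~(ii), some $c\in\alpha\cap\beta$ satisfies $2\eta(c)=\phi(\alpha)$. At $[\alpha]$, Min takes the edge belonging to this $c$. In the copy $H^j$ with $\beta\cap X_j=\{c\}$, he follows his winning strategy for $H(x_c)$. He accepts when Max selects $c$ and challenges otherwise. Reachable cycles inside a copy then have negative weight.

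Consider an excursion from $[\alpha]$ to $[\alpha']$ that enters its copy by the edge of $c\in\alpha\cap\beta$. It leaves through $[c']$, where $c'\in\alpha'$ lies in the group of $c$ and $c'\ne c$. Thus $(c',c)$ is a collision of $\alpha'$ and $\beta$, and by~(ii) its score is not maximal. Heights are integers, so $\eta(c')+\eta(c)\le\phi(\alpha')-1$. The excursion therefore has weight at most
\[
-M\eta(c)+2U+M\eta(c')\le M\bigl(\phi(\alpha')-1-\phi(\alpha)\bigr)+2U=M\bigl(\phi(\alpha')-\phi(\alpha)\bigr)-1.
\]
Around a cycle the values of $\phi$ cancel, so its weight is negative.
\end{proof}

Each application multiplies the number of parameters by $D$, but makes at most $k$ copies of the arena. We now iterate it.

\begin{proposition}\label{prop:iterate}
Let $H_0$ be a parametrized arena with $O(L)$ edges, $O(1)$ special edges and weights bounded by $2^{L+1}$. Put $H_h=(H_{h-1})'$, so that $H_h$ has one parameter vector $x_v$ of $H_0$ for each $v\in X^h$.
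\begin{enumerate}[label=(\alph*)]
\item Let $z_v=1$ if Max wins $H_0(x_v)$, and $z_v=0$ otherwise. If $f_h(z)$ is defined, then Max wins $H_h(x)$ if and only if $f_h(z)=1$.
\item The arena $H_h$ has at most $m_h=O(k^hL+D^h)$ edges. Its weights are bounded by $2^{L+1}m_h^{O(h)}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Part~(a) follows by induction from condition~(i) and Lemma~\ref{lem:share}.

For~(b), let $H_i$ have $e_i$ edges, of which $p_i$ are special. Then $p_i\le Dp_{i-1}$ and $e_i\le ke_{i-1}+3p_i+O(1)$. Hence $p_i=O(D^i)$, and
\[
e_h\le k^he_0+\sum_{i=1}^hk^{h-i}\,O(D^i)=O(k^hL+D^h),
\]
because $k<D$. Step $i$ multiplies the bound on the weights by $O(e_{i-1})=O(m_h)$.
\end{proof}

\section{Lower bounds}\label{sec:bounds}

\subsection{From queries to arithmetic operations}

We show that a computation tree must spend $\Omega(L)$ operations for each Boolean query that it replaces. Consider real variables $x_0,\dots,x_N$. For an integer $\tau\ge2$, put
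\[
\delta_c=2^{-\tau^{N+1-c}}\qquad(0\le c\le N).
\]
For $\theta\in\Theta^N$ and $z\in\{0,1\}^N$, define the point $x(\theta,z,\tau)$ by
\[
x_0=\delta_0,\qquad x_c=\theta_c+(2z_c-1)\delta_c\quad(1\le c\le N).
\]

Let $P$ be a nonzero polynomial, and expand $P(\xi_0,\theta_1+\xi_1,\dots,\theta_N+\xi_N)$. Its \emph{leading term at $\theta$} is the term $\kappa\xi^a$ whose exponent $(a_0,\dots,a_N)$ is lexicographically smallest. Every other exponent $a'$ that occurs satisfies $\delta^{a'}/\delta^a\to0$ as $\tau\to\infty$. Put
\[
I(P,\theta)=\{c\ge1: a_c>0\}.
\]
For large $\tau$, the sign of $P$ at $x(\theta,z,\tau)$ is that of its leading term. It therefore depends only on the bits $z_c$ with $c\in I(P,\theta)$. Leading terms multiply, so $I(PP',\theta)=I(P,\theta)\cup I(P',\theta)$.

We need two classical facts. By the Baur--Strassen theorem~\cite{BS}, if a polynomial can be computed with $S$ additions, subtractions and multiplications, then it and all its first partial derivatives can be computed with $O(S)$ such operations. By B\'ezout's inequality, $n$ equations of degree at most two in $n$ unknowns have at most $2^n$ isolated complex solutions.

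\begin{lemma}\label{lem:count}
Let $P\ne0$ be computed from $x_0,\dots,x_N$ and real constants by $S$ additions, subtractions and multiplications. Fix a nonempty set $J\subseteq\{1,\dots,N\}$ and the coordinates $\theta_c$ with $c\notin J$. Then at most $2^{O(S+N)}$ choices of $(\theta_c)_{c\in J}$ satisfy $J\subseteq I(P,\theta)$.
\end{lemma}
\begin{proof}
Obtain $P_\tau$ from $P$ by substituting $x_0=\delta_0$, and $x_c=\theta_c+\delta_c$ for the other $c\notin J$. Consider the system
\begin{equation}\label{eq:critical}
\delta_c\,\frac{\partial P_\tau}{\partial x_c}=P_\tau\qquad(c\in J)
\end{equation}
in the unknowns $(x_c)_{c\in J}$. By Baur--Strassen, both sides of all equations can be computed with $O(S+N)$ operations. Introduce one unknown and one equation of degree at most two for each operation. B\'ezout's inequality then shows that~\eqref{eq:critical} has at most $2^{O(S+N)}$ isolated solutions, for every $\tau$.

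Take a choice of $\theta$ with $J\subseteq I(P,\theta)$ and leading term $\kappa\xi^a$. Substitute $x_c=\theta_c+\delta_cy_c$ for $c\in J$, and divide~\eqref{eq:critical} by $\kappa\delta^a$. As $\tau\to\infty$, the system converges coefficientwise to
\[
\frac{\partial G}{\partial y_c}-G=0\quad(c\in J),\qquad\text{where }G=\prod_{c\in J}y_c^{a_c}.
\]
The left side equals $G\cdot(a_c/y_c-1)$. All $a_c$ with $c\in J$ are positive, so $y=(a_c)_{c\in J}$ is a solution. The Jacobian there is diagonal with nonzero entries $-G/a_c$. By the implicit function theorem, \eqref{eq:critical} has a nonsingular solution for all large $\tau$, and this solution tends to $(\theta_c)_{c\in J}$.

There are finitely many choices of $\theta$. For one sufficiently large $\tau$, they thus give distinct isolated solutions of the same system.
\end{proof}

\begin{proposition}\label{prop:lift}
Let $F$ be a $q_F$-hard partial function on $N$ variables. Suppose that a randomized algebraic computation tree of depth $T$ outputs $F(z)$ on $x(\theta,z,\tau)$ with probability at least $2/3$, for all $\theta\in\Theta^N$, all $z$ in the domain of $F$, and all sufficiently large $\tau$. Then $T+N=\Omega(q_FL)$.
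\end{proposition}
\begin{proof}
First fix one deterministic tree $\cT$. Keep a numerator and a denominator for each computed value, at constant cost per operation and without divisions. At a test node $v$, the tested value has the same sign as the product $P_v$ of its numerator and denominator. For a leaf $\pi$, let $P_\pi$ be the product of the nonzero polynomials $P_v$ on the path to $\pi$. It can be computed with $O(T)$ operations.

For each $\theta$, we define a query algorithm $\cT_\theta$ that walks down $\cT$. At a test with $P_v=0$, it takes the zero branch. At any other test, it queries the bits in $I(P_v,\theta)$ and follows the sign of the leading term. For all large $\tau$, it reaches the same leaf as $\cT$ does on $x(\theta,z,\tau)$. On the way to $\pi$, it queries exactly the bits in $I(P_\pi,\theta)$.

Put $j=\lceil q_F/4\rceil$. Call $\theta$ \emph{expensive} for $\cT$ if $|I(P_\pi,\theta)|\ge j$ for some leaf $\pi$. There are at most $3^T$ leaves and at most $2^N$ sets $J$ of size $j$. Since $|\Theta|=2^L$, Lemma~\ref{lem:count} shows that the fraction of expensive points is at most
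\[
2^{C(T+N)-jL}
\]
for an absolute constant $C$.

Suppose this bound is at most $1/100$, and let $\cT$ be random. By averaging, some $\theta$ is expensive with probability at most $1/100$. Letting $\tau\to\infty$, dominated convergence shows that $\cT_\theta$ computes $F$ with error at most $1/3$. Stop it before it queries a $j$-th distinct bit. The resulting algorithm makes at most $q_F/4$ queries and has error at most $1/3+1/100$. This contradicts Lemma~\ref{lem:hard}(a). Hence $C(T+N)\ge jL-\log100$, which proves the claim.
\end{proof}

\subsection{Mean payoff games}

\begin{theorem}\label{thm:mpg}
For every $\eps>0$ and all sufficiently large $m$, there is an arena with at most $m$ edges on which every randomized algebraic computation tree that solves the winner problem for all integer weights has depth at least $m^{4/3-\eps}$.
\end{theorem}
\begin{proof}
We may assume $\eps<1/3$. By Theorem~\ref{thm:scheme}, we can fix $s$ with $qD/k\ge D^{4/3-\eps/2}$. Put $L=\lceil(D/k)^h\rceil$, and let $H_0$ be the arena of Lemma~\ref{lem:fold}. By Proposition~\ref{prop:iterate}, the arena $H_h$ has at most $CD^h$ edges, for a constant $C\ge1$. Take the largest $h$ with $CD^h\le m$. Then
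\begin{equation}\label{eq:exponent}
q^hL\ge(qD/k)^h=\Omega(m^{4/3-\eps/2}).
\end{equation}

Number the words of $X^h$ from $1$ to $N=D^h$. Given $x=x(\theta,z,\tau)$, form the weights of $H_h(x_1,\dots,x_N)$ and divide them by $x_0$. This takes $O(m)$ operations. It produces integers and does not change the winner. By Lemma~\ref{lem:fold}, Max wins $H_0(x_c)$ exactly when $z_c=1$. So, whenever $f_h(z)$ is defined, she wins the whole game exactly when $f_h(z)=1$.

A tree of depth $T$ for the winner problem thus gives a tree of depth $T+O(m)$ as in Proposition~\ref{prop:lift}, with $F=f_h$. Hence $T+O(m)=\Omega(q^hL)$, and~\eqref{eq:exponent} completes the proof.
\end{proof}

\begin{remark}
A vertex of large outdegree can be replaced by a binary tree of the same owner, with weight $0$ on the new edges. This at most doubles the number of edges. So the theorem also holds for arenas of outdegree at most two, with the number of vertices in place of $m$.
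\end{remark}

\subsection{Weights of bounded size}

The preceding proof uses very large weights. For linear decision trees, small weights suffice. We use two results on two-party communication with public randomness and bounded error.
\begin{itemize}
\item A linear threshold function of $n$ bits, divided between the parties in any way, can be evaluated with $O(\log n)$ bits of communication~\cite{Nisan}.
\item Let $F$ be a partial function on $N$ bits with randomized query complexity $R(F)$. Replace each bit by the inner product modulo $2$ of two strings of length $\ell\ge C\log N$, one held by each party, where $C$ is an absolute constant. The resulting problem needs $\Omega\bigl(\ell\,(R(F)-O(1))\bigr)$ bits of communication~\cite{CFKMP}.
\end{itemize}

\begin{theorem}\label{thm:ldt}
Let $\eps>0$, let $m$ be sufficiently large, and let $b$ be an integer with $\log^3m\le b\le m^{1/3}$. There is an arena with at most $m$ edges on which every randomized linear decision tree that solves the winner problem for integer weights in $[-2^b,2^b]$ has depth at least $m^{1-\eps}b$. Depth $m(b+2)$ suffices on every arena with at most $m$ edges.
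\end{theorem}
\begin{proof}
For the upper bound, determine each weight by binary search.

For the lower bound, assume $\eps<1$ and put $L=\lfloor b/2\rfloor$. In~\eqref{eq:fold}, the numbers $u_1,\dots,u_{L+1}$ can be given any signs. Indeed, choose $u_1=\pm1$ and $u_{i+1}=\pm(u_i+2^i)$. Each $u_i$ is then odd with $|u_i|<2^i$. In this way the integer $x=u_{L+1}$ encodes a string of $L+1$ bits, where bit $i$ is $1$ if $u_i>0$.

We build an arena $H_0$ for the inner product of two such strings. Take two copies of the arena of Lemma~\ref{lem:fold} without $v_0^+$, with separate parameters. Take also an AND/OR circuit of size $O(L)$ that computes the inner product modulo $2$ from the bits and their negations. Its OR gates become Max vertices and its AND gates become Min vertices. Edges of weight $0$ lead from each gate to its inputs. Bit $i$ and its negation are the vertices $v_i^+$ and $v_i^-$ of the appropriate copy. The output gate is the root, and the four special edges lead to it. By backward induction as in Lemma~\ref{lem:fold}, each gate has a nonzero value, which is positive exactly when the gate is true. So Max wins exactly when the inner product is $1$.

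Fix $s$ with $q\ge D^{1-\eps/4}$ and $k\le D^{2/3+\eps/4}$. Take the largest $h$ with $D^h\le m^{1-\eps/2}$. Then $k^h\le m^{2/3-\eps/12}$ and $q^h=\Omega(m^{1-3\eps/4})$. By Proposition~\ref{prop:iterate}, the arena $H_h$ has $o(m)$ edges, and its weights are bounded by $2^{L+O(\log^2m)}\le2^b$.

Suppose a tree of depth $T\le mb$ solves the winner problem on $H_h$. Give the first parameter of each pair to one party and the second to the other. A test of the tree is decided by two threshold functions of the $O(mb)$ binary digits of the parameters. Repeating the protocol of~\cite{Nisan} $O(\log m)$ times per test, the parties simulate the tree with $O(T\log^2m)$ bits and additional error at most $1/100$. They thereby compute $f_h$ composed with the inner product.

Lemma~\ref{lem:hard} gives $R(f_h)=\Omega(q^h)$. By~\cite{CFKMP}, we conclude that $T\log^2m=\Omega(q^hL)=\Omega(m^{1-3\eps/4}b)$.
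\end{proof}

\subsection{Linear programs}\label{sec:lp}

The same scheme allows many points to share one polyhedral cone. For $y\in\RR^3$, put $g_a(y)=y_2-2ay_1+(a^2-1)y_0$, and let
\[
K_i=\{y\in\RR^3: g_a(y)\ge0\text{ for all }a\in S_i\}.
\]
Since $g_a(1,x,x^2)=(x-a)^2-1$, we have $(1,x,x^2)\in K_L$ if and only if $\dist(x,S_L)\ge1$.

\begin{lemma}\label{lem:cone}
The cone $K_L$ is the projection of the solution set of a linear system with integer coefficients, of which $O(L)$ are nonzero.
\end{lemma}
\begin{proof}
For $a>0$, the smaller of $g_a(y)$ and $g_{-a}(y)$ is $g_a(y_0,|y_1|,y_2)$, and $g_a$ decreases in its middle argument. So $y\in K_i$ if and only if some $u\ge|y_1|$ satisfies $g_{2^i+a}(y_0,u,y_2)\ge0$ for all $a\in S_{i-1}$. Expanding gives
\[
g_{2^i+a}(y_0,u,y_2)=g_a\bigl(y_0,\ u-2^iy_0,\ y_2-2^{i+1}u+4^iy_0\bigr).
\]
Hence a constant number of new variables and constraints reduces membership in $K_i$ to membership in $K_{i-1}$. Finally, $K_0$ is a halfspace.
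\end{proof}

We also need that sharing schemes compose. Let $\cA_1=\cA$, and let $\cA_h$ consist of the sets
\[
\{cv: c\in\alpha,\ v\in\alpha_c\}\qquad\text{with }\alpha\in\cA\text{ and }\alpha_c\in\cA_{h-1}.
\]
Define $\cB_h$ in the same way. Two words of $X^h$ lie in the same group if their letters do at every position. With $\Lambda=2\max\eta+1$, put $\eta(c_1\cdots c_h)=\sum_i\Lambda^{h-i}\eta(c_i)$.

\begin{lemma}\label{lem:compose}
These data form a sharing scheme of width $k^h$ for $f_h$.
\end{lemma}
\begin{proof}
Condition~(i) and the bound of one variable per group follow by induction. A collision $(cv,c'v')$ consists of a collision $(c,c')$ of $\alpha,\beta$ and a collision $(v,v')$ of $\alpha_c,\beta_{c'}$. By induction, every collision $(c,c')$ extends in this way. The score of $(v,v')$ is less than $\Lambda^{h-1}$. So a collision of maximum score first maximizes the score of $(c,c')$, which forces $c=c'$. It then maximizes the score of $(v,v')$, which forces $v=v'$.
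\end{proof}

\begin{theorem}\label{thm:lp}
For every $\eps>0$ and all sufficiently large $m$, there is a pattern of at most $m$ positions in a linear system $Ay\le b$ with the following property. Every randomized algebraic computation tree that decides feasibility for all integer systems $(A,b)$ supported on this pattern has depth at least $m^{4/3-\eps}$.
\end{theorem}
\begin{proof}
Choose $s$ and $L=\lceil(D/k)^h\rceil$ as in Theorem~\ref{thm:mpg}, and number the words of $X^h$ as before. Let $x=x(\theta,z,\tau)$ and $\omega=1/x_0$. Take nonnegative unknowns $\mu_v$ for the words of length at most $h$, and $\lambda_{v,\alpha}$ for $|v|<h$ and $\alpha\in\cA$. Impose
\begin{equation}\label{eq:flow}
\mu_\varnothing=1,\qquad\mu_v=\sum_{\alpha\in\cA}\lambda_{v,\alpha},\qquad\mu_{vc}=\sum_{\alpha\ni c}\lambda_{v,\alpha}\qquad(|v|<h,\ c\in X).
\end{equation}
For each of the $k^h$ groups $Z\subseteq X^h$, also impose
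\begin{equation}\label{eq:member}
\sum_{v\in Z}\omega^{\eta(v)}\mu_v\,(1,x_v,x_v^2)\in K_L.
\end{equation}
By Lemma~\ref{lem:cone}, this is a linear system with a fixed pattern of $O(D^h+k^hL)=O(D^h)$ positions. Take $h$ as large as possible so that this bound is at most $m$. Then~\eqref{eq:exponent} holds. Multiplying by $\omega$ makes all coefficients integers. With repeated squaring, they can be computed from $x$ in $O(m\log m)$ operations.

Suppose $f_h(z)=1$. Take a member of $\cA_h$ on which $z$ is $1$. Its recursive description gives a $0/1$ solution of~\eqref{eq:flow}. Each sum in~\eqref{eq:member} is then zero, or a positive multiple of $(1,x_v,x_v^2)$ with $z_v=1$. So the system is feasible.

Suppose $f_h(z)=0$, and assume the system has a solution. Generate a random $\widehat\alpha\in\cA_h$ from the empty word as follows. Each reached word $v$ with $|v|<h$ chooses $\alpha$ with probability $\lambda_{v,\alpha}/\mu_v$, and the words $vc$ with $c\in\alpha$ are reached next. By~\eqref{eq:flow}, each word $v$ is reached with probability $\mu_v$.

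Take $\beta\in\cB_h$ on which $z$ is $0$. For $v'\in\beta$, put $a_{v'}=\theta_{v'}-1\in S_L$. Apply $g_{a_{v'}}$ to~\eqref{eq:member} for the group of $v'$, multiply by $\omega^{\eta(v')}$, and sum over $v'\in\beta$. We obtain
\[
0\le\EE\Bigl[\sum_{(v,v')}\omega^{\eta(v)+\eta(v')}\bigl((x_v-a_{v'})^2-1\bigr)\Bigr],
\]
where the sum runs over the collisions of $\widehat\alpha$ and $\beta$. Let $\phi$ be their maximum score. By Lemma~\ref{lem:compose}, a collision of score $\phi$ has $v=v'$. Its last factor is therefore $(1-\delta_v)^2-1\le-\delta_1$. There are at most $k^h$ collisions, and the last factor never exceeds $4^{L+2}$. So the sum is at most
\[
\omega^{\phi-1}\bigl(k^h4^{L+2}-\omega\delta_1\bigr).
\]
Since $\omega\delta_1=\delta_1/\delta_0\to\infty$, this is negative for every $\widehat\alpha$ once $\tau$ is large. This is a contradiction.

For large $\tau$, the system is thus feasible exactly when $f_h(z)=1$. Proposition~\ref{prop:lift} gives $T+O(m\log m)=\Omega(q^hL)$ for any tree of depth $T$, and~\eqref{eq:exponent} completes the proof.
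\end{proof}

\section{Discussion and further thoughts}\label{sec:discussion}

\subsection{The exponent}

By Theorem~\ref{thm:ldt} and~\cite{KLM}, the worst-case depth of linear decision trees for games with $m$ edges lies between $m^{4/3-o(1)}$ and $O(m^2\log m)$. We have not determined the correct exponent.

Any sharing scheme with $q>k$ gives the exponent $1+\log(q/k)/\log D$ in Theorems~\ref{thm:mpg} and~\ref{thm:lp}. So one better finite example would improve both theorems. The standard bound on query complexity in terms of certificate size gives $q\le k^2$, and clearly $q\le D$. This method therefore cannot exceed $3/2$.

\begin{question}
Are there partial functions on $k^{2+o(1)}$ variables that are $k^{2-o(1)}$-hard and have sharing schemes of width $k$?
\end{question}

\subsection{Discussion}

Our bounds concern sparse instances, and the constants depend heavily on $\eps$. They do not apply to machines that round or manipulate the bits of long numbers at unit cost. They also leave room for a scaling algorithm with running time $m^{1+o(1)}\log W$, where $W$ bounds the weights. Theorem~\ref{thm:ldt} shows that such an algorithm, if it used only linear tests, would be optimal up to a factor $m^{o(1)}$ for $\log^3m\le\log W\le m^{1/3}$.

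Finally, the proof of Proposition~\ref{prop:lift} shows one way in which the hyperplane arrangements studied in~\cite{LMS} affect running time. The winning region is a union of few cones, and each cycle hyperplane bounds it only in places. A tested polynomial that vanishes on an open part of a hyperplane must vanish on all of it. A computation therefore also pays for intersections of these hyperplanes that no certificate needs. It would be interesting to know whether this effect gives superlinear bounds on dense arenas.

\end{document}
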